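# A Short Proof of the Sturua–Zavriev Theorem on Quasioptimal Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected δ-subgradient method with a constant step is applied on a convex compact set to an objective that is convex in the decision variable and Lipschitz in a moving parameter. Sturua and Zavriev showed that the iterates stay near the sets of approximate minimizers, provided that they start there, the subgradients are bounded, and the step, the error δ and the parameter increment satisfy explicit inequalities. We prove this directly, by comparing an iterate with the lowest point of a ball around it. The proof needs no error bound, no continuity estimate for level sets and no recurrence for distances. It covers the original constants and yields the global optimization theorem for partly convex Lipschitz functions.

**Key words.** Parametric programming, δ-subgradient, minimization over a ball, global optimization.

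## 1. Introduction

We are concerned with the problem

$$F(x)\to\min_{x\in X}, \tag{1}$$

in which $X$ is a nonempty compact subset of the Euclidean space $E_k$ and $F$ has Lipschitz constant $L>0$ on $X$. Write

$$X_0^\varepsilon=\{x\in X\mid F(x)\le\min_X F+\varepsilon\},\qquad \rho(x,A)=\inf_{u\in A}\|x-u\|.$$

ASSUMPTION 1.1. *The variable splits as $x=(y,z)$, with*

$$X=Y\times Z, \tag{2}$$

*where both factors are compact and $Y$ is convex.*

For $z\in Z$ and $\beta\ge0$ put

$$Y_0^\beta(z)=\{y\in Y\mid F(y,z)\le\min_Y F(\cdot,z)+\beta\}.$$

The next two notions, and the lemma that follows them, come from Sturua and Zavriev [1].

DEFINITION 1.2. Points $z^1,\dots,z^N$ of $Z$ form a *γ-chain* on $Z$ if the open balls of radius $\gamma$ around them cover $Z$ and $\|z^{n+1}-z^n\|<2\gamma$ for $n<N$. □

DEFINITION 1.3. Points $(y^n,z^n)\in X$, $n=1,\dots,N$, form an *$(\alpha,\beta,\gamma)$-quasioptimal trajectory* if the $z^n$ form a γ-chain on $Z$ and $\rho(y^n,Y_0^\beta(z^n))^2\le\alpha$ for all $n$. □

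LEMMA 1.4. *If $L\alpha^{1/2}+\beta+L\gamma\le\varepsilon$, then any such trajectory contains a point of $X_0^\varepsilon$.*

*Proof.* Let $(y^*,z^*)$ solve (1). Choose $n$ with $\|z^n-z^*\|<\gamma$, and then $v\in Y_0^\beta(z^n)$ with $\|y^n-v\|\le\alpha^{1/2}$. We have

$$F(y^n,z^n)-L\alpha^{1/2}\le F(v,z^n)\le F(y^*,z^n)+\beta\le F(y^*,z^*)+L\gamma+\beta.\qquad\square$$

The main theorem of [1], attributed there to Zavriev [2], shows how to produce such a trajectory with one subgradient step per point of the chain when $F$ is convex in $y$. The proof in [1], which is the only one known to us, rests on three auxiliary results: Lipschitz continuity of the optimal value, an error bound of Robinson's type (see [3]), and Lipschitz continuity of the approximate solution sets in the Hausdorff metric (compare [4]). Recent work treats confinement of subgradient trajectories for a fixed objective [5] and tracking of smooth convex objectives [6]. The theorems there do not cover the present setting.

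Our proof uses none of the three auxiliary results. In place of the nearest point of a level set it takes the lowest point of a ball. The ingredients have precedents. Moving along a segment towards a better point is the device behind [3]. That minimization over a ball reduces the optimality gap by a fixed factor is well known [7, 8]. Subgradient iterates are compared with proximal points in [9] and with other moving points in [10]. Treating iterates inside and outside a level set separately is standard (see, for example, [5]). Our contribution is to combine these into a direct proof of the theorem.

Section 2 states the parametric theorem, and Section 3 deduces the result on problem (1). Section 4 gives an admissible choice of parameters, and Section 5 compares the two proofs. The new proof occupies Section 6.

## 2. The Subgradient Algorithm for the Parametric Problem

In this section and in the Appendix, $X\subset E_k$ is a convex compact set of diameter $D>0$, $T$ is a compact subset of a Euclidean space, and $\Phi$ is continuous on $X\times T$. The family of problems

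$$\Phi(x,t)\to\min_{x\in X},\qquad t\in T, \tag{3}$$

has the nonempty compact sets of approximate solutions

$$X_0^\beta(t)=\{x\in X\mid \Phi(x,t)\le\min_X\Phi(\cdot,t)+\beta\},\qquad\beta\ge0.$$

ASSUMPTION 2.1. *Each function $\Phi(\cdot,t)$ is convex on $X$, and each function $\Phi(x,\cdot)$ has Lipschitz constant $L>0$ on $T$.*

A vector $\xi$ is a δ-subgradient of $\Phi(\cdot,t)$ at $x$, written $\xi\in\partial_x^{(\delta)}\Phi(x,t)$, if

$$\langle\xi,x-u\rangle\ge\Phi(x,t)-\Phi(u,t)-\delta\qquad\forall u\in X. \tag{4}$$

Given $a>0$, $\delta\ge0$, a γ-chain $t^1,\dots,t^N$ on $T$ and $x^1\in X$, the algorithm of [1] computes

$$x^{n+1}=\mathrm{pr}_X(x^n-a\xi^n),\qquad \xi^n\in\partial_x^{(\delta)}\Phi(x^n,t^n),\qquad n=1,\dots,N-1, \tag{5}$$

where $\mathrm{pr}_X$ denotes Euclidean projection.

THEOREM 2.2. *Under Assumption 2.1, let $\alpha_0,\beta_0>0$ and let $\|\xi^n\|\le K$ throughout (5). Assume either that, for some $\theta_0>0$,*

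$$\begin{cases}
\theta_0+2a\delta+a^2K^2+\dfrac{8LD^2}{\beta_0}\gamma+\dfrac{16L^2D^2}{\beta_0^2}\gamma^2\le\alpha_0,\\[2ex]
2a\delta+a^2K^2+\dfrac{8LD^2}{\beta_0}\gamma+\dfrac{16L^2D^2}{\beta_0^2}\gamma^2\le\dfrac{2a\beta_0}{D}\theta_0^{1/2},
\end{cases} \tag{6}$$

*or that*

$$2a\delta+a^2K^2+\frac{8LD\alpha_0^{1/2}}{\beta_0}\gamma\le\min\Big\{\alpha_0,\ \frac{2a\beta_0}{D}\alpha_0^{1/2}\Big\}. \tag{7}$$

*If the inequality*

$$\rho(x^n,X_0^{\beta_0}(t^n))^2\le\alpha_0 \tag{8}$$

*holds for $n=1$, then it holds for all $n=1,\dots,N$.*

REMARK 2.3. For $\gamma\le\gamma_0$ a γ-chain is also a $\gamma_0$-chain, and (8) then says that the trajectory is an $(\alpha_0,\beta_0,\gamma_0)$-optimal solution of (3) in the terminology of [1]. Thus the statement under (6) is Theorem 2.4 of [1]. Condition (7) follows from (6) in the only nontrivial case, $\alpha_0<D^2$.

We prove Theorem 2.2 in Section 6.

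## 3. The Application to Global Optimization

We return to problem (1), now with $D=\operatorname{diam}Y>0$.

ASSUMPTION 3.1. *For each $z\in Z$, the function $y\mapsto F(y,z)$ is convex.*

Take a γ-chain $z^1,\dots,z^N$ on $Z$, a point $y^1\in Y$ and numbers $a>0$, $\delta\ge0$, and compute

$$y^{n+1}=\mathrm{pr}_Y(y^n-a\xi^n),\qquad\xi^n\in\partial_y^{(\delta)}F(y^n,z^n),\qquad n=1,\dots,N-1. \tag{9}$$

The output $\bar x^N$ is the first of the points $(y^1,z^1),\dots,(y^N,z^N)$ at which $F$ is smallest. The following statement contains Theorem 3.2 of [1].

THEOREM 3.2. *Under Assumptions 1.1 and 3.1, let $\|\xi^n\|\le K$ throughout (9). Let $\alpha_0,\beta_0,\gamma_0>0$ be such that (6) or (7) holds and*

$$0<\gamma\le\gamma_0,\qquad L\alpha_0^{1/2}+\beta_0+L\gamma_0\le\varepsilon. \tag{10}$$

*If $\rho(y^1,Y_0^{\beta_0}(z^1))^2\le\alpha_0$, then*

(i) *the points $(y^n,z^n)$ form an $(\alpha_0,\beta_0,\gamma_0)$-quasioptimal trajectory;*

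(ii) $\bar x^N\in X_0^\varepsilon$.

*Proof.* Theorem 2.2, with $Y,Z,F$ in place of $X,T,\Phi$, gives (i). Lemma 1.4 then gives (ii). □

## 4. An Example of the Choice of Parameters

It is remarked in [1, Section 4] that (6) can be relaxed. Condition (7) is one explicit relaxation, and it improves the order of the admissible $\gamma$.

EXAMPLE 4.1. Let $K=L$, $\delta=0$ and $0<\varepsilon\le LD$. With $r=\varepsilon/(3L)$, choose

$$\alpha_0=r^2,\quad\beta_0=Lr,\quad\gamma_0=r,\quad a=\frac{r^2}{LD},\quad\gamma=\frac{r^4}{8D^3}=\frac{\varepsilon^4}{648L^4D^3}.$$

Then (10) holds, and both sides of (7) equal $2r^4/D^2$.

By contrast, for $K=L$ every choice satisfying (6) has

$$\frac{8LD^2}{\beta_0}\gamma\le\frac{2a\beta_0\alpha_0^{1/2}}{D}-a^2L^2\le\frac{\beta_0^2\alpha_0}{L^2D^2}.$$

Together with (10), this forces $\gamma\le\varepsilon^5/(8L^5D^4)$. We do not claim that the order $\varepsilon^4$ is optimal.

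## 5. Conclusion

In [1] the comparison point is the projection of $x^n$ onto $X_0^{\beta_0}(t^n)$. The gain guaranteed for a step then depends on the unknown distance to that set. This calls for an error bound, a recurrence for the distances and a threshold $\theta_0$ to analyse the recurrence. The motion of the set is controlled separately, through the optimal value and the Hausdorff metric.

The lowest point of the ball of radius $\alpha_0^{1/2}$ around $x^n$ belongs to $X_0^{\beta_0}(t^n)$ by the induction hypothesis itself. It guarantees one and the same gain for every iterate outside that set, so no recurrence arises. A short move of this single point towards a minimizer then absorbs the change of parameter. Apart from compactness and the hypotheses, the only fact used is that $\mathrm{pr}_X$ is nonexpansive.

## 6. Appendix

*Proof of Theorem 2.2.* Put $r=\alpha_0^{1/2}$ and $h=4LD\gamma/\beta_0$. If $r\ge D$, then (8) is automatic, so let $r<D$. Now (6) implies (7), because $\theta_0\le\alpha_0$. Condition (7) reads

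$$2a\delta+a^2K^2+2rh\le\min\{r^2,\ 2a\beta_0r/D\}. \tag{11}$$

In particular, $h<r<D$.

Assume (8) for some $n<N$, and write $x=x^n$. Let $m$ minimize $\Phi(\cdot,t^n)$ on $X$, and put $g=\Phi(\cdot,t^n)-\Phi(m,t^n)\ge0$. We first find $p\in X$ such that

$$g(p)\le\beta_0,\qquad\|x^{n+1}-p\|^2\le r^2-2rh. \tag{12}$$

If $g(x)\le\beta_0$, then $p=x$ will do, by (11) and $\|x^{n+1}-x\|\le aK$.

Otherwise, let $p$ minimize $g$ on the ball $\{u\in X\mid\|u-x\|\le r\}$. By (8) this ball meets $X_0^{\beta_0}(t^n)$, so $g(p)\le\beta_0$. The ball also contains $x+\frac rD(m-x)$, so convexity gives

$$g(p)\le\Big(1-\frac rD\Big)g(x)\le g(x)-\frac{\beta_0r}{D}.$$

Nonexpansiveness of the projection, (4) and (11) now yield

$$\|x^{n+1}-p\|^2\le\|x-p-a\xi^n\|^2\le r^2-2a\Big(\frac{\beta_0r}{D}-\delta\Big)+a^2K^2\le r^2-2rh,$$

which proves (12).

Next put $q=p+\frac hD(m-p)\in X$. Since $r^2-2rh\le(r-h)^2$, it follows from (12) and convexity that

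$$\|x^{n+1}-q\|\le(r-h)+h=r,\qquad g(q)\le\Big(1-\frac hD\Big)\beta_0=\beta_0-4L\gamma.$$

Passing from $t^n$ to $t^{n+1}$ changes each value of $\Phi$ by at most $2L\gamma$. Hence, for every $u\in X$,

$$\Phi(q,t^{n+1})-\Phi(u,t^{n+1})\le g(q)-g(u)+4L\gamma\le\beta_0.$$

Thus $q\in X_0^{\beta_0}(t^{n+1})$, and (8) holds for $n+1$. □

## References

1. Sturua, E. G. and Zavriev, S. K. (1991), A Trajectory Algorithm Based on the Gradient Method I. The Search on the Quasioptimal Trajectories, *J. Global Optim.* **1** (4), 375–388.
2. Zavriev, S. K. (1989), The Finite ε-Subgradient Algorithm for the Approximate Solving of Parametrical Programming Problems, in *Computing Complexes and the Modelling of Complicated Systems*, MGU, Moscow, pp. 111–117 (in Russian; cited after [1]).
3. Robinson, S. M. (1975), An Application of Error Bounds for Convex Programming in a Linear Space, *SIAM J. Control* **13** (2), 271–273.
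4. Attouch, H. and Wets, R. J.-B. (1987), Lipschitzian Stability of Epsilon-Approximate Solutions in Convex Optimization, IIASA Working Paper WP-87-025, Laxenburg.
5. Dwork, N., Tsao, C., Balbás, J., Coleman, C. and Pauly, J. M. (2026), Bounds on the Distance of Subgradient Trajectories to the Optimal Set, arXiv:2611.31773.
6. Kamijima, T., Marumo, N. and Takeda, A. (2026), Accelerated Proximal Gradient Method for Non-Strongly Convex Time-Varying Optimization, arXiv:2610.11425.
7. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020), Acceleration with a Ball Optimization Oracle, arXiv:2003.08078.
8. Gruntkowska, K., Li, H., Rane, A. and Richtárik, P. (2025), The Ball-Proximal (="Broximal") Point Method: a New Algorithm, Convergence Theory, and Applications, arXiv:2502.02002.
9. Davis, D. and Drusvyatskiy, D. (2019), Stochastic Model-Based Minimization of Weakly Convex Functions, *SIAM J. Optim.* **29** (1), 207–239.
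10. Zamani, M. and Glineur, F. (2023), Exact Convergence Rate of the Last Iterate in Subgradient Methods, arXiv:2307.11134.
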